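# A short Lyapunov proof of the step-size rules for Lie bracket-based extremum seeking

Claude

*Autonomous unpublished manuscript*

***Abstract*— Grushkovskaya and Ebenbauer proved that Lie bracket-based extremum seeking for static maps converges to the minimizer under a suitably decreasing gain $\gamma$. We give a short proof of their theorem, based on one differential inequality for a corrected squared distance. Under their assumptions on the cost and the vector fields, and for a sufficiently small dither period, the proof covers every nonincreasing $C^1$ gain with $\gamma(t)\to0$ and $\int_0^\infty\gamma^2=\infty$. Thus their condition $\int_0^\infty\gamma^3<\infty$ can be dropped. For nonincreasing $C^1$ gains, the two remaining conditions are also necessary for convergence from all initial times, provided that some control vector field is nonzero at the minimizer.**

## I. Introduction

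Extremum seeking algorithms minimize a cost whose values can be measured but whose gradient is unavailable. In the Lie bracket approach [2], [3], fast periodic inputs make the state follow a gradient flow on average. With a constant gain the oscillations generally persist, and only a neighborhood of the minimizer is reached. Vector fields that vanish at the minimizer remove this defect, see, e.g., [4], [5], but their design uses the optimal value of the cost.

Guided by stochastic approximation, Grushkovskaya and Ebenbauer [1] proposed to let the gain $\gamma$ decay instead. They obtained asymptotic convergence for decreasing gains such that

$$
\text{(P1)}\ \int_0^\infty\gamma^2(\tau)\,d\tau=\infty,\qquad
\text{(P2)}\ \int_0^\infty\max\{\gamma^3(\tau),|\gamma'(\tau)|\}\,d\tau<\infty .
$$

Their proof, the only one known to us, has five steps. It expands the solution over each dither period in a Chen–Fliess-type series, bounds the remainder, analyzes the resulting recursion, estimates the motion between sampling times, and shows separately that solutions remain in the domain.

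This paper gives a proof that needs no series expansion, sampling or recursion. We add two small oscillating terms to $\|x-x^*\|^2$, so that its derivative satisfies a scalar linear inequality. Integrating it yields one estimate, which gives both confinement to the domain and convergence. The error $\gamma^3$ in this inequality only has to be small compared with the dissipation rate $\gamma^2$. For this reason (P2) can be weakened to $\gamma(t)\to0$.

The correction technique is classical. It is the differential form of the repeated integration by parts used by Kurzweil and Jarník [6] and Liu [7], and applied to extremum seeking and formation control in [2], [8], [9]. In [9] it is applied to a potential function. Corrected Lyapunov functions are standard in stochastic averaging [10] and for rapidly time-varying systems [11]. Closely related tools are the second-order near-identity transformation of [12] and the perturbative mean flow of [13], which also treats vanishing gains. Our contribution is to apply this technique to the theorem of [1], and to identify the step-size conditions that the theorem actually needs. None of the cited results is used in the proofs.

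*Notations:* $\mathbb R^+=[0,\infty)$; $(\cdot,\cdot)$ and $\|\cdot\|$ are the Euclidean inner product and norm; $e_j$ is the $j$-th coordinate vector; $B_\delta(x^*)$ is the open ball with center $x^*$ and radius $\delta$; $L_fh=\frac{\partial h}{\partial x}f$ is the derivative of a scalar or vector function $h$ along a vector field $f$.

## II. Main results

### A. Problem statement and extremum seeking algorithm

Let $D\subseteq\mathbb R^n$ be a domain, and let $x^*\in D$ be the minimizer of a cost $J:D\to\mathbb R$. The algorithm of [1] is

$$
\dot x=\gamma(t)\sum_{j=1}^n\big(F_{1j}(J(x))u_{1j}(t)+F_{2j}(J(x))u_{2j}(t)\big)e_j, \tag{1}
$$

with the $\varepsilon$-periodic inputs

$$
u_{1j}(t)=2\sqrt{\frac{\pi j}{\varepsilon}}\cos\frac{2\pi jt}{\varepsilon},\qquad
u_{2j}(t)=2\sqrt{\frac{\pi j}{\varepsilon}}\sin\frac{2\pi jt}{\varepsilon}.
$$

The functions $F_{ij}$ are continuous on $J(D)$. At the values $z=J(x)$ with $x\ne x^*$, they are continuously differentiable and satisfy the bracket condition

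$$
F_{1j}(z)F_{2j}'(z)-F_{2j}(z)F_{1j}'(z)=-1. \tag{2}
$$

The letters $a,b,c$ will range over the $2n$ pairs $(i,j)$. With $f_{ij}(x)=F_{ij}(J(x))e_j$ and $L_a=L_{f_a}$, system (1) reads $\dot x=\gamma\sum_a u_af_a(x)$.

*Assumption 1 (Cost function):* $J\in C^2(D)$, and there is a $\mu_1>0$ such that $(\nabla J(x),x-x^*)\ge\mu_1\|x-x^*\|^2$ for all $x\in D$.

*Assumption 2 (Vector fields):* Each $f_a$ is of class $C^2$ on $D\setminus\{x^*\}$, and all $L_bf_a$ and $L_cL_bf_a$ extend continuously to $D$.

These are the assumptions of [1], without the bound $\|\nabla J(x)\|\le\mu_2\|x-x^*\|$, which we do not need. The fields $f_a$ are continuous on $D$, so solutions exist. Uniqueness is not required, and "solution" means any maximal forward solution.

### B. Convergence properties

***Theorem 1:*** *Let Assumptions 1 and 2 hold for system (1), and let $\gamma\in C^1(\mathbb R^+;\mathbb R^+)$ be nonincreasing, with*

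$$
\text{(P1)}\ \int_0^\infty\gamma^2(\tau)\,d\tau=\infty,\qquad
\text{(P2}'\text{)}\ \lim_{t\to\infty}\gamma(t)=0 .
$$

*Then to each $\delta\in(0,\operatorname{dist}(x^*,\partial D))$ there corresponds an $\hat\varepsilon>0$ with the following property. If $\varepsilon\in(0,\hat\varepsilon)$ and $t_0\ge0$, then every solution of (1) with $x(t_0)\in B_\delta(x^*)$ exists in $D$ for all $t\ge t_0$, and*

$$
\lim_{t\to\infty}\|x(t)-x^*\|=0 .
$$

A nonnegative nonincreasing function with integrable cube tends to zero. Hence (P2) implies (P2′), and Theorem 1 contains [1, Theorem 1]. As there, $\hat\varepsilon$ does not depend on $t_0$.

*Remark 1:* The proof uses no bound on $|\gamma'|$. Such a bound appears in [1, eq. (7)], although (P2) alone does not provide it.

*Remark 2:* The proof also gives a decay estimate, see (7) below. It bounds the squared distance, so for the distance itself its remainder has order $\varepsilon^{1/4}$. The separate speed estimate [1, Corollary 3], whose remainder has order $\varepsilon^{1/2}$, is not reproved here.

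*Corollary 1:* Under Assumptions 1 and 2, the conclusion of Theorem 1 holds for $\gamma(t)=\lambda(\alpha+t)^{-\kappa}$ with $\lambda,\alpha>0$ and $\kappa\in(0,1/2]$.

Indeed, these gains satisfy (P1) and (P2′). Condition (P2) restricts the range to $\kappa\in(1/3,1/2]$.

*Corollary 2 (Necessity):* Let Assumptions 1 and 2 hold, let $\gamma\in C^1(\mathbb R^+;\mathbb R^+)$ be nonincreasing, and let $f_a(x^*)\neq0$ for some $a$. Then the conclusion of Theorem 1 holds if and only if $\gamma$ satisfies (P1) and (P2′).

The condition on $f_a(x^*)$ is automatic if (2) also holds at $z=J(x^*)$. Corollary 2 is proved in Section II-D.

### C. Proof of Theorem 1

Translate coordinates so that $x^*=0$. Put $V(x)=\|x\|^2$ and $\mu=2\mu_1$, fix $\rho\in(\delta,\operatorname{dist}(0,\partial D))$, and let $\varepsilon\le1$.

*a) The corrected Lyapunov function:* The inputs have the primitives

$$
U_{1j}=\sqrt{\frac{\varepsilon}{\pi j}}\sin\frac{2\pi jt}{\varepsilon},\qquad
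U_{2j}=-\sqrt{\frac{\varepsilon}{\pi j}}\cos\frac{2\pi jt}{\varepsilon}.
$$

Each product $U_au_b$ is a fixed $1$-periodic function of $t/\varepsilon$. By orthogonality, its mean $m_{ab}$ is zero except for $m_{1j,2j}=1$ and $m_{2j,1j}=-1$. Let $U_{ab}$ be the periodic zero-mean primitive of $U_au_b-m_{ab}$. Uniformly in $t$,

$$
u_a=O(\varepsilon^{-1/2}),\qquad U_a=O(\varepsilon^{1/2}),\qquad U_{ab}=O(\varepsilon). \tag{3}
$$

For $x\ne0$ we have

$$
L_aV=2(x,f_a),\qquad L_bL_aV=2(f_a,f_b)+2(x,L_bf_a). \tag{4}
$$

By (2), $L_{2j}f_{1j}-L_{1j}f_{2j}=\frac{\partial J}{\partial x_j}e_j$, and therefore $\sum_{a,b} m_{ab}L_bL_aV=2(\nabla J,x)$. Define

$$
V_1=\sum_aU_aL_aV,\qquad V_2=\sum_{a,b}U_{ab}L_bL_aV,\qquad R=\sum_{a,b,c}U_{ab}u_cL_cL_bL_aV .
$$

Along a solution, as long as $x\neq0$, the chain rule gives

$$
\begin{aligned}
\dot V&=\gamma\sum_a u_aL_aV,\\
\dot V_1&=\sum_a u_aL_aV+\gamma\sum_{a,b}U_au_bL_bL_aV,\\
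\dot V_2&=\sum_{a,b}U_au_bL_bL_aV-2(\nabla J,x)+\gamma R .
\end{aligned}
$$

The displayed sums cancel in the derivative of $W=V-\gamma V_1+\gamma^2V_2$, leaving

$$
\dot W=-2\gamma^2(\nabla J,x)+\gamma^3R+\gamma'(2\gamma V_2-V_1). \tag{5}
$$

*b) The main estimate:* By (4), the product rule and Assumption 2, the functions $L_aV$, $L_bL_aV$ and $L_cL_bL_aV$ are bounded on $\{0<\|x\|\le\rho\}$. By (3), $V_1$, $V_2$ and $R$ are $O(\sqrt\varepsilon)$ there. Since $0\le\gamma\le\gamma(0)$ and $\gamma'\le0$, Assumption 1 and (5) give, on this set,

$$
|W-V|\le C\sqrt\varepsilon\,\gamma,\qquad
\dot W\le-\mu\gamma^2W+C\sqrt\varepsilon\,(\mu\gamma^3-\gamma'). \tag{6}
$$

Here $C$ is independent of $\varepsilon$, $t_0$ and the solution. In the second inequality, $-\mu\gamma^2V$ has been replaced by $-\mu\gamma^2W$ at the cost of a term $O(\sqrt\varepsilon\gamma^3)$.

Put $E(s,t)=\exp\big(-\mu\int_s^t\gamma^2\big)$. We claim that, if $\|x\|\le\rho$ on $[s,t]$, then

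$$
\|x(t)\|^2\le E(s,t)\,\|x(s)\|^2+4C\sqrt\varepsilon\,\gamma(s). \tag{7}
$$

Suppose first that $x$ has no zero in $[s,t]$. Since $\partial_\tau E(\tau,t)=\mu\gamma^2(\tau)E(\tau,t)$ and $0<E\le 1$,

$$
\int_s^tE(\tau,t)\big(\mu\gamma^3(\tau)-\gamma'(\tau)\big)d\tau
\le\gamma(s)\int_s^t\partial_\tau E(\tau,t)\,d\tau-\int_s^t\gamma'(\tau)\,d\tau\le2\gamma(s).
$$

Integrating (6) thus gives $W(t)\le E(s,t)W(s)+2C\sqrt\varepsilon\gamma(s)$. Replacing $W$ by $V$ at both endpoints yields (7).

If $x(t)=0$, then (7) is trivial. In the remaining case, let $\sigma<t$ be the last zero of $x$ in $[s,t]$. Apply (7) on $[s',t]$ and let $s'\downarrow\sigma$. This gives $\|x(t)\|^2\le4C\sqrt\varepsilon\gamma(\sigma)\le4C\sqrt\varepsilon\gamma(s)$, which proves the claim.

*c) Existence and convergence:* Choose $\hat\varepsilon\in(0,1]$ with $\delta^2+4C\sqrt{\hat\varepsilon}\,\gamma(0)<\rho^2$, and let $\varepsilon<\hat\varepsilon$ and $\|x(t_0)\|<\delta$. At a first time $t$ with $\|x(t)\|=\rho$, estimate (7) with $s=t_0$ would give $\rho^2<\rho^2$. So the solution stays in a compact subset of $D$ and exists for all $t\ge t_0$, and (7) holds whenever $t\ge s\ge t_0$. By (P1), $E(s,t)\to0$ as $t\to\infty$. Hence

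$$
\limsup_{t\to\infty}\|x(t)\|^2\le4C\sqrt\varepsilon\,\gamma(s)\quad\text{for every }s\ge t_0 .
$$

By (P2′), the right-hand side tends to zero as $s\to\infty$. ∎

### D. Proof of Corollary 2

Sufficiency is Theorem 1. Conversely, assume its conclusion, keep the notation of Section II-C, and fix $\varepsilon<\min\{1,\hat\varepsilon\}$.

Let $\gamma_\infty=\lim_{t\to\infty}\gamma(t)$, and take a solution that tends to $0$. For every $h\in[0,\varepsilon]$, with $k$ running through the integers,

$$
0=\lim_{k\to\infty}\big(x(k\varepsilon+h)-x(k\varepsilon)\big)=\gamma_\infty\int_0^h\sum_au_a(\tau)f_a(0)\,d\tau .
$$

The inputs $u_a$ are linearly independent and some $f_a(0)$ is nonzero. Hence $\gamma_\infty=0$, which is (P2′).

Now suppose that (P1) fails. By (5), $|\dot W|$ is at most a constant times $\gamma^2-\gamma'$ while $0<\|x\|\le\rho$. Together with the first bound in (6), this shows that, as long as the solution remains in that set,

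$$
\big|\|x(t)\|^2-\|x(t_0)\|^2\big|\le C'\Big(\gamma(t_0)+\int_{t_0}^\infty\gamma^2(\tau)\,d\tau\Big),
$$

with $C'$ independent of $t_0$. Take $t_0$ so large that the right-hand side is below $\delta^2/8$, and let $\|x(t_0)\|=\delta/2$. Then $\|x(t)\|^2$ cannot reach either endpoint of the interval $(\delta^2/8,\,3\delta^2/8)$. This contradicts $x(t)\to0$. ∎

## III. Example

Consider the system simulated in [1], with $n=1$, $J(x)=x^2/2$, $F_{11}(z)=\sin z$ and $F_{21}(z)=\cos z$. With $\omega=2\pi/\varepsilon$ and $\theta=\omega t+x^2/2$, it becomes $\dot x=\gamma\sqrt{2\omega}\sin\theta$. The terms constructed in the proof are

$$
V_1=-2\sqrt{\frac2\omega}\,x\cos\theta,\qquad
V_2=\frac{\cos2\theta-x^2\sin2\theta}{\omega},\qquad
R=-2\sqrt{\frac2\omega}\,x\sin\theta\,\big(2\sin2\theta+x^2\cos2\theta\big).
$$

Direct differentiation of $W=x^2-\gamma V_1+\gamma^2V_2$ gives $\dot W=-2\gamma^2x^2+\gamma^3R+\gamma'(2\gamma V_2-V_1)$, in agreement with (5).

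By Theorem 1, the gains $\gamma(t)=(1+t)^{-1/4}$ and $\gamma(t)=1/\ln(e+t)$ both give $x(t)\to0$ from any prescribed bounded set of initial states, once $\varepsilon$ is small enough. Neither gain satisfies (P2).
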